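\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\W}{\mathbb W}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Equilibrium with a payoff-dependent announcement rate]{Insider trading equilibrium when the announcement rate depends on the payoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the continuous-time Kyle model in which the payoff $\Gamma$ is announced at a time that, given $\Gamma$, is exponential with rate $r(\Gamma)$. The absence of an announcement is then informative. We prove that an equilibrium exists if $r$ is a $C^2$ function with values in $[a,b]\subset(0,\infty)$ and $\Gamma$ has a finite moment of some order $p\ge2$ with $p>b/a$. The law of $\Gamma$ is otherwise arbitrary. Equilibrium is understood in the weak formulation, with prices that may depend on the path of the order flow. In this equilibrium the insider is inconspicuous until the announcement, and the pre-announcement price converges to $\Gamma$ exponentially fast. Unless $\Gamma$ is constant, the price jumps at the announcement almost surely. Kyle's lambda equals twice the expected product of the announcement rate and the insider's remaining profit. For this class of models the results answer a question of \c{C}etin, who solved the case of an independent announcement time.
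\end{abstract}
\maketitle

\section{Introduction}
In the model of Kyle \cite{K}, developed in continuous time by Back \cite{B}, an insider who knows the payoff $\Gamma$ of an asset hides her orders among those of noise traders. Competitive market makers set prices from the total order flow until $\Gamma$ is published at a fixed date. Back and Baruch \cite{BB} replaced this date by an exponential time $\tau$, for a Bernoulli payoff, and Caldentey and Stacchetti \cite{CS} treated a random deadline with a Brownian fundamental value.

\c{C}etin \cite{C} solved the exponential model when $\Gamma$ is a continuous, strictly increasing function of a normal variable, subject to a growth bound. In his equilibrium the insider is inconspicuous, the price jumps at $\tau$, and the price quoted in the absence of an announcement tends to $\Gamma$. The construction needs $\tau$ to be independent of $\Gamma$, and the last section of \cite{C} asks what becomes of these conclusions without independence.

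We answer this question when $\tau$, given $\Gamma$, is exponential with rate $r(\Gamma)$. Good news may thus come out faster than bad news, or large surprises faster than small ones. Theorem \ref{t:main} gives an equilibrium whenever $r$ is $C^2$, $0<a\le r\le b$, and $\E|\Gamma|^p<\infty$ for some $p\ge2$ with $p>b/a$. For bounded, normal or lognormal payoffs this covers every such $r$, with no monotonicity or smallness condition. For constant $r$ it covers all square integrable payoffs and returns the price found in \cite{C}. For non-constant $\Gamma$ all three conclusions of \cite{C} survive, with inconspicuousness holding up to $\tau$. The price also acquires a drift, which accounts for the information carried by silence.

Our solution concept is wider than that of \cite{C}. The price is a functional of the past order flow, and the equilibrium order flow is a weak solution of its equation, as in Qiao and Zhang \cite{QZ}. The reason is that insiders with different information now discount at different rates, and we have no one-dimensional signal with which to solve their Bellman equations simultaneously.

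Several papers study related horizons. Corcuera and Di Nunno \cite{CD} give necessary and sufficient conditions for the insider's optimality with a random release time. In Campi and \c{C}etin \cite{CC} the payoff is determined by a default time, but the insider knows that time. In Qiao and Xia \cite{QX} trading is stopped by prosecution. The existence theorem of \cite{QZ} concerns finitely many payoffs, a short fixed horizon and bounded trading rates. We know of no earlier existence theorem for general payoffs in which the announcement surprises the insider and its rate depends on the payoff.

We begin by maximising the covariance of $\Gamma$ with the total demand at $\tau$ over all inconspicuous joint laws, and obtain the price by duality. Variational principles of this kind are known for fixed horizons: see De Meyer \cite{DM}, Back, Cocquemas, Ekren and Lioui \cite{BCEL}, and Ekren, Nikitopoulos and Vy \cite{ENV}. Here the maximiser is not explicit. The main task is to show that it comes from a trading strategy, which we do by verifying Jacod's absolute continuity condition \cite{J}. For this we must first show that the market eventually identifies the payoff, although silence keeps shifting its beliefs towards payoffs with low rates. We compare the speed of this shift with the rate at which perturbations of the insider's value function grow. The comparison is similar in spirit to the data-rate theorems of control theory \cite{NE}.

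Section \ref{s:setup} describes the market and the covariance problem. Section \ref{s:eq} constructs the equilibrium, and Section \ref{s:conc} concludes. The two longest proofs are in the appendices.

\section{The setup}\label{s:setup}
Let $\nu$ be the law of $\Gamma$. The following is in force throughout.

\begin{assumption}\label{a:main}
The function $r:\R\to[a,b]$ is $C^2$, where $0<a\le b<\infty$. Moreover, $\int|v|^p\nu(dv)<\infty$ for some $p\ge 2$ with $p>b/a$.
\end{assumption}

Noise demand is a Brownian motion $B$ independent of $\Gamma$. The insider knows $\Gamma$ and trades at a rate $\alpha$, so total demand is $X=B+\int_0^\cdot\alpha_tdt$. The announcement occurs at $\tau=\mathbf e/r(\Gamma)$, where $\mathbf e$ is an unobserved standard exponential variable independent of $(\Gamma,B,\alpha)$. The market makers observe $X$ up to $\tau$. They quote $P_t$ for $t<\tau$ and $\Gamma$ afterwards. As in \cite{C}, $\alpha$ and $P$ are specified for all $t\ge0$ and describe what happens as long as there is no announcement.

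Let $\Omega$ be the space of continuous paths starting from $0$, with its natural filtration $(\cF_t)$ and Wiener measure $\W$.

\begin{definition}
A pricing rule is a progressively measurable functional $P$ on $\Omega$ with $\E^\W\int_0^TP_t^2dt<\infty$ for all $T$.
\end{definition}

\begin{definition}
Given $P$ and $\Gamma=v$, an admissible strategy is a progressively measurable process $\alpha$, on any filtered space carrying a Brownian motion $B$, such that $\int_0^t\alpha_s^2ds<\infty$ a.s.\ for all $t$ and $\E^v\int_0^\tau P_t(X)^2dt<\infty$. Its expected profit is $\E^v\Pi_\tau$, where
\[
\Pi_t=\int_0^t(v-P_s(X))\alpha_sds.
\]
The expectation is taken to be $-\infty$ if $\E^v\Pi_\tau^-=\infty$.
\end{definition}

For such a strategy the law of $X$ is absolutely continuous with respect to $\W$ on each $\cF_t$ \cite[Theorem 7.4]{LS}, so the version of $P$ does not matter.

\begin{definition}\label{d:eq}
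An equilibrium consists of a pricing rule $P$, a progressively measurable functional $\alpha(t,v,x)$, and a weak solution of $dX_t=\alpha(t,\Gamma,X)dt+dB_t$, with $\Gamma\sim\nu$ known at time $0$, such that
\begin{enumerate}
\item $P_t(X)=\E[\Gamma\mid\cF^X_t,\tau>t]$ for all $t$;
\item for $\nu$-a.e.\ $v$, given $\Gamma=v$, the strategy $\alpha(\cdot,v,X)$ is admissible and maximises the expected profit among all admissible strategies.
\end{enumerate}
\end{definition}

We shall first look for the joint law of $(\Gamma,X)$. Write $G_t(v)=e^{-r(v)t}$ and $\ip mf=\int f(v)m(dv)$, with $v$ always the variable of integration. Let $\pi$ be a probability on $\R$ with finite second moment. A \emph{plan} for $\pi$ is a law $\Q$ for $(\Gamma,X)$ on $\R\times\Omega$ under which $\Gamma\sim\pi$. We adjoin $\tau$ as above, and an independent Brownian motion $B'$. The plan is \emph{inconspicuous} if
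\[
\tilde X_t:=X_{t\wedge\tau}+B'_{(t-\tau)^+}
\]
has law $\W$. For bounded continuous $F$ on $\Omega$, let $F_t(x)$ be the mean of $F$ over Brownian continuations of $x|_{[0,t]}$. The condition then reads $\E^\Q F_\tau(X)=\E^\W F$ for all such $F$.

A plan is \emph{dominated} if the law of $X$ has a bounded density $\Lambda_t$ with respect to $\W$ on each $\cF_t$. In that case let $\mu_t$ be the law of $\Gamma$ given $\cF_t$, and put
\[
L_t=\Lambda_t\mu_t,\qquad Z_t=\ip{L_t}{G_t},\qquad \pi_t=G_tL_t/Z_t,\qquad \bar r_t=\ip{\pi_t}r .
\]
Thus $\pi_t$ is the law of $\Gamma$ given $\cF_t$ and $\tau>t$. For $A\in\cF_t$ we have $\Q(A,\tau>t)=\E^\W[Z_t;A]$, and hence
\begin{equation}\label{e:transfer}
\Q(A,\ r(\Gamma)\le\rho)\le e^{\rho t}\,\E^\W[Z_t;A].
\end{equation}
The processes $\ip{L_t}f$ are Brownian martingales, and we take a weakly continuous version of $L$. All versions are adapted to the uncompleted filtration. When no measure is named, ``a.s.'' means outside a countable union of $\W$-null sets, each belonging to some $\cF_T$. Such a union is null for every dominated plan.

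For $f\in L^2(\pi)$ the left side of
\begin{equation}\label{e:rep}
\ip{L_t}{fG_t}+\int_0^t\ip{L_s}{frG_s}ds=\ip\pi f+\int_0^te^f_sdX_s
\end{equation}
is a square integrable $\W$-martingale, and this identity defines $e^f$. If $H$ is progressive and $\E^\W\int_0^TH_t^2dt<\infty$, integrating out $\tau$ and using the It\^o isometry gives
\begin{equation}\label{e:iso}
\E^\Q\Big[f(\Gamma)\int_0^{T\wedge\tau}H_tdX_t\Big]=\E^\W\int_0^TH_te^f_tdt .
\end{equation}

\begin{lemma}\label{l:plans}
\emph{(i)} An inconspicuous plan is dominated and satisfies
\[
e^{-bt}\le\Lambda_t\le e^{bt},\qquad e^1=0,\qquad Z_t=\exp\Big(-\int_0^t\bar r_sds\Big).
\]
Moreover, $\tilde X$ is a Brownian motion in the filtration $(\mathcal H_t)$ generated by $\tilde X$ and $\one_{[\tau\le t]}(\tau,\Gamma)$.

\emph{(ii)} Suppose that $\Q$ is dominated, $Z>0$, and $e^1$ vanishes after some time $T$. Put $\hat X=X-\int_0^\cdot (e^1_t/Z_t)dt$. Then the law of $(\Gamma,\hat X)$ is inconspicuous.
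\end{lemma}
\begin{proof}
(i) For $A\in\cF_t$ we have $e^{-bt}\Q(A)\le\Q(A,\tau>t)\le\W(A)$. On $[\tau\le t]$ the increments of $\tilde X$ after $t$ are Brownian and independent of $\mathcal H_t$ by construction. On the whole space they are Brownian and independent of the past of $\tilde X$. By subtraction the latter also holds on $[\tau>t]$, where $\mathcal H_t$ reduces to the past of $\tilde X$. So $\tilde X$ is an $\mathcal H$-Brownian motion.

It follows that $\Q(\tau>t\mid\tilde X)=Z_t(\tilde X)$, so $Z$ is non-increasing. Then \eqref{e:rep} gives $e^1=0$ and $dZ=-\bar rZdt$. Finally, $\Lambda_t\ge Z_t\ge e^{-bt}$.

(ii) By \eqref{e:rep}, $N_t=Z_t\exp(\int_0^t\bar r_sds)$ is the stochastic exponential of $\int(e^1/Z)dX$. It is bounded and constant after $T$. Hence $\hat X$ is a Brownian motion under $\W'=N_T\W$, and $F_t(\hat X)=\E^{\W'}[F(\hat X)|\cF_t]$. Therefore
\[
\E^\Q F_\tau(\hat X)=\int_0^\infty\E^\W[\bar r_tZ_tF_t(\hat X)]dt
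=\E^{\W'}\Big[F(\hat X)\int_0^\infty\bar r_te^{-\int_0^t\bar r_sds}dt\Big]=\E^\W F.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:u}
The supremum $u(\pi)$ of $\E^\Q[\Gamma X_\tau]$ over inconspicuous plans for $\pi$ is attained. For $q>1$ there are constants $c_*>0$ and $C_q$, independent of $\pi$, with
\begin{equation}\label{e:ubound}
c_*\ip\pi{|v-\ip\pi v|}\le u(\pi)\le C_q\ip\pi{|v|^q}^{1/q}.
\end{equation}
\end{lemma}
\begin{proof}
The set of inconspicuous plans contains $\pi\otimes\W$. It is weakly closed, and it is tight because $\Lambda_t\le e^{bt}$. By the Burkholder--Davis--Gundy (BDG) inequality, each moment of $\sup_{t\le\tau}|X_t|$ is bounded by a constant depending only on $a$ and the order of the moment. So $\Gamma X_\tau$ is uniformly integrable over these plans, and the supremum is attained. H\"older's inequality gives the upper bound.

For the lower bound let $\psi$ be $\operatorname{sgn}(v-\ip\pi v)$ minus its $\pi$-mean, and let $\sigma=1\wedge\inf\{t:|X_t|=1\}$. Integration by parts shows that
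\[
1+\tfrac14e^{-b}\psi(v)\int_0^\sigma e^{r(v)t}dX_t
\]
is a bounded probability density with respect to $\pi\otimes\W$. The resulting plan has $e^f_t=\frac14e^{-b}\ip\pi{f\psi}\one_{[t<\sigma]}$. In particular $e^1=0$ and $Z>0$, so it is inconspicuous by Lemma \ref{l:plans}(ii). By \eqref{e:iso} its value is $\frac14e^{-b}\,\E^\W[\sigma]\,\ip\pi{|v-\ip\pi v|}$.
\end{proof}

From now on $\Q$ is a fixed maximiser for $\nu$, and $\Lambda,\mu_t,L,Z,\pi_t$ refer to it.

\section{The insider's problem and the equilibrium}\label{s:eq}
\subsection{The pricing rule}
Given a pricing rule $P$, set $M=\int_0^\cdot P_tdX_t$ and
\begin{equation}\label{e:Y}
\begin{split}
Y_t(v)&=\int_0^tG_s(v)\,d(vX_s-M_s)\\
&=G_t(v)(vX_t-M_t)+\int_0^tr(v)G_s(v)(vX_s-M_s)ds .
\end{split}
\end{equation}
The second line defines $Y$ pathwise for all $v$ at once. It also shows that, under any dominated plan, $Y_t(\Gamma)=\E[\Gamma X_{t\wedge\tau}-M_{t\wedge\tau}\mid\Gamma,X]$.

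\begin{proposition}\label{p:dual}
There are a pricing rule $P$ and a lower semicontinuous $c:\R\to[0,\infty]$ such that $\ip\nu c=u(\nu)$ and, a.s.,
\[
J_t(v):=c(v)-Y_t(v)\ge0\qquad\text{for all }t\text{ and }v.
\]
Moreover, $\E^\Q J_t(\Gamma)\to0$ as $t\to\infty$, and $c(v)/|v|\to\infty$ as $|v|\to\infty$.
\end{proposition}
\begin{proof}
Let $\mathcal P$ consist of the pricing rules with $\E^\W P_t^2\le2e^{bt}\ip\nu{v^2}$ for a.e.\ $t$. This set is convex and weakly compact in $L^2(e^{-(b+1)t}dt\otimes\W)$. Call a plan $\Q_0$ for $\nu$ \emph{simple} if it has a bounded, $\mathcal B(\R)\otimes\cF_T$-measurable density with respect to $\nu\otimes\W$ for some $T$. Write $e$ for its process $e^1$, which vanishes after $T$, and put
\[
\Phi(P,\Q_0)=\E^{\Q_0}Y_T(\Gamma)=\E^{\Q_0}[\Gamma X_\tau]-\E^\W\int_0^TP_te_tdt .
\]
The mixture $\Q'=(\Q_0+\Q)/2$ has $Z'_t\ge e^{-bt}/2$, and its process $e^1$ is $e/2$. By Jensen's inequality $P'_t:=\ip{\pi'_t}v$ satisfies $\E^\W[Z_t'(P_t')^2]\le\ip\nu{v^2}$, so $P'\in\mathcal P$. Lemma \ref{l:plans}(ii) gives
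\[
\tfrac12\big(\E^{\Q_0}[\Gamma X_\tau]+u(\nu)\big)=\E^{\Q'}[\Gamma\hat X_\tau]+\tfrac12\E^\W\int_0^TP'_te_tdt\le u(\nu)+\tfrac12\E^\W\int_0^TP'_te_tdt.
\]
That is, $\Phi(P',\Q_0)\le u(\nu)$. Simple plans form a convex set, and $\Phi$ is affine in each variable and weakly continuous on the compact set $\mathcal P$. The minimax theorem \cite{F} yields one $P\in\mathcal P$ with $\Phi(P,\Q_0)\le u(\nu)$ for all simple $\Q_0$.

For this $P$ let $c_T(v)$ be the $\W$-essential supremum of $Y_T(v)$. It is non-negative and increases with $T$, because $Y(v)$ is a martingale starting from $0$. It is lower semicontinuous, because $Y_T$ is continuous in $v$. Put $c=\sup_Tc_T$. Using a countable dense subset of the graph of $c$, we see that a.s.\ $Y_t(v)\le c(v)$ for all $t$ and $v$.

Let $A_v=[Y_T(v)>(c_T(v)\wedge k)-1/k]$, so that $\W(A_v)>0$. Consider the simple plan which, given $\Gamma=v$, is $\W(\cdot|A_v)$ if $\W(A_v)\ge\delta$ and $\W$ otherwise. Letting $\delta\to0$, then $k\to\infty$, then $T\to\infty$ in $\Phi\le u(\nu)$ gives $\ip\nu c\le u(\nu)$. On the other hand, \eqref{e:iso} and $e^1=0$ give
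\begin{equation}\label{e:EJ}
0\le\E^\Q J_t(\Gamma)=\ip\nu c-\E^\Q[\Gamma X_{t\wedge\tau}]\longrightarrow\ip\nu c-u(\nu).
\end{equation}
So the limit is $0$.

Finally, suppose that $c(v_n)\le C|v_n|$ with $v_n\to\pm\infty$. We may assume that $r(v_n)\to\rho$. Then $\pm\int_0^1e^{-\rho t}dX_t\le C$ a.s., which is false.
\end{proof}

Fix this pair $(P,c)$, and put
\[
j_t=J_t/G_t,\qquad U_t=\ip{\pi_t}{j_t}.
\]
The quantity $j_t(\Gamma)$ will be the insider's continuation value. The next lemma takes the place of the Bellman equation.

\begin{lemma}\label{l:dpp}
For each $t$, a.s., $U_t=u(\pi_t)$, and $\ip\pi{j_t}\ge u(\pi)$ for all $\pi$ with finite second moment. Consequently there is an almost sure Borel set $\Omega_0$ such that
\begin{equation}\label{e:comp}
\Big\langle\pi_t(x),\frac{Y_t(\cdot\,;x)-Y_t(\cdot\,;x')}{G_t}\Big\rangle\ge0\qquad\text{for all }x,x'\in\Omega_0,\ t\ge0 .
\end{equation}
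\end{lemma}
\begin{proof}
For a.e.\ history up to $t$, the continuation of $P$ is a pricing rule, and for $\W$-a.e.\ continuation of the path,
\[
j_t(v)\ge\int_t^TG_{s-t}(v)\,d(vX_s-M_s)\qquad\text{for all }T\ge t\text{ and }v.
\]
Fix such a history and integrate over $v$ and the continuation, using any inconspicuous plan for $\pi$. As in \eqref{e:EJ}, this gives $\ip\pi{j_t}\ge u(\pi)$.

By Lemma \ref{l:plans}(i) and lack of memory, the $\Q$-law of $(\Gamma,X_{t+\cdot}-X_t)$ given $\cF_t$ and $\tau>t$ is a.s.\ an inconspicuous plan for $\pi_t$. Its value $V$ therefore satisfies $V\le u(\pi_t)\le U_t$. But \eqref{e:EJ} gives
\[
\E^\W[Z_tV]=\E^\Q[\Gamma(X_\tau-X_{t\wedge\tau})]=\E^\Q J_t(\Gamma)=\E^\W[Z_tU_t],
\]
so equality holds. For rational $t$, \eqref{e:comp} is now the inequality $\ip{\pi_t(x)}{j_t(x')}\ge u(\pi_t(x))=\ip{\pi_t(x)}{j_t(x)}$. It extends to all $t$ since $\pi_t$ is weakly continuous with locally bounded second moment.
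\end{proof}

\begin{proposition}\label{p:price}
We have $P_t=\ip{\pi_t}v$ for a.e.\ $(t,x)$. With this continuous version of $P$,
\begin{equation}\label{e:dP}
dP_t=\lambda_tdX_t-\ip{\pi_t}{(v-P_t)r}dt,\qquad\lambda_t=2\ip{\pi_t}{rj_t}.
\end{equation}
Moreover, $Z_tU_t+\int_0^tZ_s\lambda_sds$ is a $\W$-martingale.
\end{proposition}
\begin{proof}
Work under $\W$. Fix $t$, let $s=t+\delta$ with $\delta\downarrow0$, and put $\xi=(X_s-X_t)/\sqrt\delta$. This is a standard normal variable independent of $\cF_t$. All error terms below are in probability. Lemma \ref{l:dpp} gives
\begin{equation}\label{e:two}
\ip{\pi_t}{j_s-j_t}\ge0\ge\ip{\pi_s}{j_s-j_t},
\end{equation}
and \eqref{e:Y} gives
\[
j_s-j_t=(e^{r\delta}-1)j_t+M_s-M_t-v\sqrt\delta\,\xi+(1+|v|)o(\delta).
\]
Almost every $t$ is a Lebesgue point of $P:\R_+\to L^2(\W)$, and then $M_s-M_t=P_t\sqrt\delta\,\xi+o(\sqrt\delta)$. The first inequality in \eqref{e:two} becomes $(P_t-\ip{\pi_t}v)\xi\ge o(1)$. The law of the left side is symmetric and does not depend on $\delta$, so $P_t=\ip{\pi_t}v$.

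Taking $f(v)=v$ in \eqref{e:rep} now gives the equation for $P$, with $\lambda=e^f/Z$. At Lebesgue points of $\lambda$,
\[
P_s-P_t=\lambda_t\sqrt\delta\,\xi+o(\sqrt\delta),\qquad M_s-M_t=P_t\sqrt\delta\,\xi+\tfrac12\lambda_t\delta(\xi^2-1)+o(\delta).
\]
Also $\ip{\pi_s}{rj_t}\to\ip{\pi_t}{rj_t}$, because $(\ip{L_s}{rJ_t})_{s\ge t}$ is a Brownian martingale. Dividing \eqref{e:two} by $\delta$ we obtain
\[
\tfrac12\lambda_t(1-\xi^2)+o(1)\le\ip{\pi_t}{rj_t}\le\tfrac12\lambda_t(1+\xi^2)+o(1).
\]
The error terms can be dropped as before. Since $\xi$ is independent of $\cF_t$ and charges every neighbourhood of $0$, the formula for $\lambda$ follows.

Lastly, for $t<s$ and $A\in\cF_t$, \eqref{e:iso} gives
\[
\E^\W[Z_tU_t-Z_sU_s;A]=\E^\Q[Y_s(\Gamma)-Y_t(\Gamma);A]=\E^\W\Big[\int_t^sZ_z\lambda_zdz;A\Big].\qedhere
\]
\end{proof}

Let $D_t=\ip{\pi_t}{|v-P_t|}$. By \eqref{e:ubound} we have $c_*D_t\le U_t$ and, for a.e.\ $(t,x)$,
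\begin{equation}\label{e:lambda}
2ac_*D_t\le\lambda_t\le2bC_q\ip{\pi_t}{|v|^q}^{1/q}.
\end{equation}

\begin{lemma}\label{l:disp}
\emph{(i)} For $y>0$, $\W\big(\sup_{s\in[t,t+1]}\ip{\pi_s}{|v-P_t|}>y\,\big|\,\cF_t\big)\le e^bD_t/y$.

\emph{(ii)} For $K,d>0$ there is $\delta>0$ with the following property. A.s., for all $t$, if $j_t(v)<K$ for some $v$ with $|v-P_t|>d$, then $D_t\ge\delta$.
\end{lemma}
\begin{proof}
(i) On $[t,t+1]$ the process in question is bounded by the martingale $e^b\ip{L_s}{G_t|v-P_t|}/Z_t$. Apply Doob's inequality.

(ii) By continuity it suffices to consider rational $t$. Fix the history up to $t$ and such a $v$. The martingale $\int_t^\cdot G_{s-t}(v)(P_s-v)dX_s$ stays above $-K$, because $J\ge0$. On $A=[\sup_{s\in[t,t+1]}|P_s-P_t|\le d/2]$ its quadratic variation reaches $e^{-2b}d^2/4$. Writing it as a time-changed Brownian motion shows that $\W(A^c|\cF_t)$ is at least a positive constant depending only on $K,d,b$. Now use (i).
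\end{proof}

\subsection{Learning in the absence of an announcement}
Fix $q\in(b/a,p)$, and $\kappa>0$ so small that
\[
3\kappa<a,\qquad b+3\kappa<qa,\qquad (b-a)/p<a-2\kappa .
\]
Let $o_n$ be the sum of the oscillations of $X$ and $M$ on $[n,n+1]$.

\begin{lemma}\label{l:tails}
We have $\E^\Q\sup_{t\ge n}J_t(\Gamma)^q\le Ce^{-qan}$. Moreover, the following hold $\Q$-a.s.
\begin{enumerate}
\item[(i)] $|X_t|+|M_t|=O(e^{(a-2\kappa)t})$, and $Y_t(v)/(1+|v|)$ converges uniformly in $v$ as $t\to\infty$.
\item[(ii)] The zero set $\cS=\cS(X)$ of $J_\infty:=c-Y_\infty\ge0$ is compact and contains $\Gamma$.
\item[(iii)] For each $\eps>0$ there is $\delta>0$ such that, for all large $t$, $J_t(v)\ge\delta(1+|v|)$ whenever $\dist(v,\cS)>\eps$. Also
\begin{equation}\label{e:far}
\ip{\pi_t}{e^{rt}(1+|v|)^q\one_{[\dist(v,\cS)>\eps]}}=O(e^{-2\kappa t}).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
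Expectations are under $\Q$. We have $\E[|P_t|^p;\tau>t]\le\E[|\Gamma|^p;\tau>t]\le Ce^{-at}$. The BDG and Minkowski inequalities give
\[
\E\sup_{t\ge n}|M_\tau-M_{t\wedge\tau}|^p\le C\Big(\int_n^\infty e^{-2at/p}dt\Big)^{p/2}\le Ce^{-an}.
\]
The bound $Ce^{-an}$ also holds with $X$ in place of $M$ and any exponent in place of $p$. By H\"older's inequality, $\Xi_n=\sup_{t\ge n}|\int_{t\wedge\tau}^\tau(\Gamma-P_s)dX_s|$ satisfies $\E\Xi_n^q\le Ce^{-an}$; note that $\Xi_n$ vanishes on $[\tau\le n]$.

Since $J_T(\Gamma)\to0$ in $L^1$,
\begin{equation}\label{e:Jrep}
J_t(\Gamma)=\E\Big[\int_{t\wedge\tau}^\tau(\Gamma-P_s)dX_s\,\Big|\,\Gamma,X\Big].
\end{equation}
So $\sup_{t\ge n}J_t(\Gamma)^q\le G_n(\Gamma)^{q-1}\E[\Xi_n^q|\Gamma,X]$, which proves the first claim.

The same estimates give $\E o_n^p\le e^{b(n+1)}\E[o_n^p;\tau>n+1]\le Ce^{(b-a)n}$. Hence (i) follows from the Borel--Cantelli lemma and \eqref{e:Y}. The function $J_\infty$ is lower semicontinuous and superlinear, and $J_\infty(\Gamma)=0$. This gives (ii) and the first part of (iii).

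Finally, $\ip{\mu_t}{J_t^q}\le\E[\sup_{s\ge n}J_s(\Gamma)^q|\cF_t]$ for rational $t\ge n$. By Doob's inequality and Borel--Cantelli, $\ip{\mu_t}{J_t^q}=O(e^{-(b+2\kappa)t})$ along the rationals. As $e^{rt}\pi_t\le e^{bt}\mu_t$, we get \eqref{e:far} along the rationals, and for all $t$ by lower semicontinuity.
\end{proof}

The market's beliefs therefore concentrate near $\cS$. The next result is the central step. It is proved in Appendix \ref{a:ident}.

\begin{proposition}\label{p:ident}
$\cS=\{\Gamma\}$, $\Q$-a.s.
\end{proposition}

\begin{proposition}\label{p:rate}
$\Q$-a.s., as $t\to\infty$,
\begin{equation}\label{e:conc}
\ip{\pi_t}{e^{(r-r(\Gamma))^+t}\,(|v-\Gamma|+e^{-\kappa t})}=O(e^{-\kappa t}).
\end{equation}
The $\Q$-law of $X$ is absolutely continuous with respect to $\W$ on $\cF_\infty$.
\end{proposition}
\begin{proof}
Fix rationals $\varrho\in(0,qa)$ and $\delta>0$ and an integer $n_0$. For $t\ge n_0$ let
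\[
A_t=[J_s(v)\ge\delta\text{ whenever }n_0\le s\le t\text{ and }r(v)\le\varrho/2].
\]
On $A_t$, \eqref{e:dP} gives $\lambda_t\ge\varrho(U_t-\ip{\pi_t}{j_t\one_{[J_t\ge\delta]}})$. By Lemma \ref{l:tails},
\[
\E^\W\big[Z_t\ip{\pi_t}{j_t\one_{[J_t\ge\delta]}}\big]=\E^\Q[J_t(\Gamma);J_t(\Gamma)\ge\delta]\le Ce^{-qat}.
\]
The events $A_t$ decrease and $\lambda\ge0$. The martingale property in Proposition \ref{p:price} thus shows that the non-increasing function $\psi(t)=\E^\W[Z_tU_t;A_t]$ satisfies $d\psi\le(-\varrho\psi+Ce^{-qat})dt$. Hence $\psi(t)\le Ce^{-\varrho t}$. By \eqref{e:transfer}, Lemma \ref{l:disp}(i) and $c_*D_n\le U_n$,
\[
\Q\Big(A_n,\ r(\Gamma)\le\varrho-3\kappa,\ \sup_{t\in[n,n+1]}\ip{\pi_t}{|v-P_n|}>e^{-2\kappa n}\Big)\le Ce^{(\varrho-\kappa)n}\psi(n)\le Ce^{-\kappa n}.
\]
For every outcome there is a rational $\varrho$ with $r(\Gamma)+3\kappa<\varrho<\min(2r(\Gamma),qa)$. By Proposition \ref{p:ident} and Lemma \ref{l:tails}(iii), $\Q$-a.e.\ outcome then lies in all the $A_n$, for suitable $\delta$ and $n_0$. So the supremum above is $\Q$-a.s.\ $O(e^{-2\kappa n})$, and in particular so is $|P_{n+1}-P_n|$. Since $P_t\to\Gamma$ by \eqref{e:far}, we conclude that $\ip{\pi_t}{|v-\Gamma|}=O(e^{-2\kappa t})$.

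Put $g_t=e^{(r-r(\Gamma))^+t}$. Near $\Gamma$ we have $g_t\le e^{\kappa t/2}$, and elsewhere \eqref{e:far} applies. Thus $\ip{\pi_t}{g_t|v-\Gamma|}=O(e^{-3\kappa t/2})$. Also $|r(v)-r(\Gamma)|\le C|v-\Gamma|$ with $C$ depending on $\Gamma$, so $g_t-1\le Ct|v-\Gamma|g_t$. Hence $\ip{\pi_t}{g_t}\to1$, and \eqref{e:conc} follows. Finally,
\[
\Lambda_t=Z_t\ip{\pi_t}{e^{rt}}\le\exp\Big(\int_0^t(r(\Gamma)-\bar r_s)ds\Big)\ip{\pi_t}{g_t}
\]
is $\Q$-a.s.\ bounded in $t$. The singular part of the law of $X$ is carried by $[\limsup_n\Lambda_n=\infty]$, so it vanishes.
\end{proof}

These estimates lead to the following, which is proved in Appendix \ref{a:ac}.

\begin{proposition}\label{p:ac}
For every $t$, $\Q\ll\nu\otimes\W$ on $\mathcal B(\R)\otimes\cF_t$.
\end{proposition}

\subsection{The equilibrium}
\begin{theorem}\label{t:main}
Under Assumption \ref{a:main} there is an equilibrium, in the sense of Definition \ref{d:eq}, with the following properties.
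\begin{enumerate}
\item[(i)] In the market makers' filtration, $X_{\cdot\wedge\tau}$ is a Brownian motion stopped at $\tau$.
\item[(ii)] The insider's expected profit is $c(v)$ for $\nu$-a.e.\ $v$, and it is $u(\nu)$ ex ante.
\item[(iii)] The pre-announcement price satisfies
\[
dP_t=\lambda_tdX_t-\operatorname{Cov}\big(\Gamma,r(\Gamma)\mid\cF_t^X,\tau>t\big)dt,
\]
where $\lambda_t=2\,\E[r(\Gamma)(\Pi_\tau-\Pi_t)\mid\cF^X_t,\tau>t]$.
\item[(iv)] Almost surely $|P_t-\Gamma|=O(e^{-\kappa t})$, where $\kappa>0$ depends only on $a,b,p$.
\item[(v)] If $\Gamma$ is not constant, then $\lambda>0$ a.e.\ and $P_\tau\ne\Gamma$ almost surely.
\end{enumerate}
\end{theorem}
\begin{proof}
Under $\nu\otimes\W$, $X$ is a Brownian motion in the filtration $\mathcal B(\R)\otimes\cF_t$. By Proposition \ref{p:ac}, Girsanov's theorem for locally absolutely continuous measures applies \cite[Theorem III.3.24]{JS}. It gives a predictable $\alpha(t,v,x)$, $\Q$-a.s.\ locally square integrable in $t$, such that $B=X-\int_0^\cdot\alpha(t,\Gamma,X)dt$ is a $\Q$-Brownian motion in this filtration. This is our weak solution. The pricing condition is Proposition \ref{p:price}. The strategy is admissible for $\nu$-a.e.\ $v$ because $\E^\Q\int_0^\tau P_t^2dt\le\E^\Q[\Gamma^2\tau]<\infty$.

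Now take any admissible strategy for a given $v$, with $\E^v\Pi_\tau^-<\infty$. The martingale $N=\int_0^\cdot G_t(v)(v-P_t)dB_t$ is bounded in $L^2$, and
\[
G_T(v)\Pi_T+\int_0^Tr(v)G_t(v)\Pi_tdt=\int_0^TG_t(v)d\Pi_t=Y_T(v)-N_T\le c(v)-N_T .
\]
Since $\int_0^\infty G_t(v)\Pi_t^-dt<\infty$ a.s., we may let $T\to\infty$ along a sequence on which $G_T(v)\Pi_T^-\to0$. Taking expectations then gives $\E^v\Pi_\tau\le c(v)$.

For the strategy constructed above,
\[
\E^\Q\Pi_\tau=\E^\Q\Big[\Gamma X_\tau-M_\tau-\int_0^\tau(\Gamma-P_t)dB_t\Big]=u(\nu)=\ip\nu c .
\]
So it attains $c(v)$ for $\nu$-a.e.\ $v$. This proves that we have an equilibrium, and proves (ii).

Part (i) follows from Lemma \ref{l:plans}(i). By \eqref{e:Jrep}, $j_t(\Gamma)=\E[\Pi_\tau-\Pi_t\mid\Gamma,\cF_t,\tau>t]$, so (iii) is \eqref{e:dP}. Part (iv) follows from \eqref{e:conc}.

If $\Gamma$ is not constant, $c$ is finite at two points at least. Then Lemma \ref{l:disp}(ii) and \eqref{e:lambda} give $\lambda>0$ a.e. By the occupation times formula, $\int_0^\infty\W(P_t=v)dt=0$ for every $v$. Proposition \ref{p:ac} now gives $\Q(P_t=\Gamma)=0$ for a.e.\ $t$, which proves (v).
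\end{proof}

\begin{remark}
Let $r$ be constant, so that $p=2$ suffices. A plan is then inconspicuous exactly when $X$ has law $\W$. Its value is $\E[\Gamma\xi]/\sqrt{2r}$, where $\xi=\sqrt{2r}\int_0^\infty e^{-rt}dX_t$ is standard normal. The maximiser is $\Gamma=f(\xi)$ with $f$ non-decreasing, so $P_t=\E^\W[f(\xi)|\cF_t]$. This is the price of \cite[Section 3.2]{C}, whose signal equals $\E^\W[\xi|\cF_t]/\sqrt{1+2re^{-2rt}}$.
\end{remark}

\section{Conclusion}\label{s:conc}
Under Assumption \ref{a:main}, dependence of the announcement rate on the payoff preserves existence of equilibrium, in the weak formulation, and the qualitative picture of \cite{C}. The new effect is the covariance term in the price. If $r$ is increasing, for example, this term is non-positive, so silence is bad news.

We have not shown that the equilibrium is unique, that the order flow is a strong solution, or that the condition $p>b/a$ is necessary. Announcement rates that react to the order flow are also not covered.

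\appendix
\section{Proof of Proposition \ref{p:ident}}\label{a:ident}
Fix a compact $S\subset\R$ with at least two points. For $0<\eps\le1$ let $E$ be the event that the Hausdorff distance from $\cS$ to $S$ is less than $\eps$. We show that $\Q(E)=0$ for some $\eps=\eps(S)$. This suffices: the Hausdorff metric is separable, so countably many of these balls cover all such sets $S$.

Let $v_0$ maximise $r$ on $S$, and put $\rho=r(v_0)$ and $\beta=a/(24b)$. Constants $C$ may depend on $S$ and on the model, but not on $\eps$ or on the integer $\ell$ below. Constants $C_\ell$ may also depend on $\ell$.

\medskip\noindent\textbf{Claim.} \emph{For every integer $\ell\ge1$ and all sufficiently small $\eps$ there are events $A_n\in\cF_{n+\ell}$, $n\ge0$, such that
\begin{equation}\label{e:window}
\E^\W\big[e^{\rho\ell}(Z_{n+\ell}/Z_n)\one_{A_n}\,\big|\,\cF_n\big]\le Ce^{-a\ell/2},
\end{equation}
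and, $\Q$-a.s.\ on $E$, the set of $n$ for which $A_n$ fails has upper density less than $\beta$.}

\medskip\noindent\emph{Step 1. The claim implies $\Q(E)=0$.}
Choose $\ell\ge5/a$ so that the right side of \eqref{e:window} is at most $e^{-a\ell/3}$. Take $\eps$ so small that, in addition, $r(\Gamma)\le\rho+a/24$ on $E$. This is possible since $\Gamma\in\cS$.

On $E$, for every large $N$, there is $i\in\{0,\dots,\ell-1\}$ such that at most $\beta N$ of the events $A_{i+k\ell}$, $0\le k<N$, fail. Fix $i$ and a set of at most $\beta N$ indices $k$. Apply \eqref{e:transfer} at time $i+N\ell$ and condition successively. The $\Q$-probability that $r(\Gamma)\le\rho+a/24$ and $A_{i+k\ell}$ occurs for all other $k$ is at most
\[
C_\ell\exp\Big(N\ell\Big[\frac a{24}+\beta b-\frac{(1-\beta)a}3\Big]\Big)\le C_\ell e^{-N\ell a/5}\le C_\ell e^{-N}.
\]
There are at most $\ell2^N$ choices, and $(2/e)^N$ is summable. Hence $\Q(E)=0$.

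\medskip\noindent\emph{Step 2. Most times are calm.}
By \eqref{e:far}, $\Q$-a.s.\ on $E$ and for all large $t$,
\begin{equation}\label{e:near}
\ip{\pi_t}{\dist(v,S)}\le2\eps
\end{equation}
and $\ip{\pi_t}{|v|^q}\le C$. Thus $|P|$, $\lambda$ and the drift in \eqref{e:dP} are eventually bounded by $C$.

Suppose that $\xi_n$ is $\cF_{n+1}$-measurable and $\E^\W[e^{\xi_n}|\cF_n]\le e^{C'}$. Since $\Lambda_N\le e^{bN}$, Markov's inequality and Borel--Cantelli give
\begin{equation}\label{e:freq}
\limsup_N\frac1N\sum_{n<N}\xi_n\le C'+b+1\qquad\Q\text{-a.s.}
\end{equation}
This applies to $\xi_n=o_n\one_{[|P|\le C\text{ on }[n,n+1]]}$, by the exponential martingale inequality. So on $E$ the averages of $o_n$ have upper limit at most $C$. The same then holds for
\[
H_n=\sum_{k\ge0}e^{-ak/2}o_{n+k}.
\]
Hence there is $K$, independent of $\ell$ and $\eps$, such that on $E$ the set $\{n:H_n>K\}$ has upper density at most $\beta/4$. Call $n$ \emph{calm} if $H_n\le K$.

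Put
\[
\varphi_t(v)=\int_t^\infty G_{s-t}(v)\,d(vX_s-M_s),\qquad m_n(v)=\inf_{|v'-v|\le\eps}j_n(v').
\]
Since $j_t-\varphi_t=J_\infty/G_t$, we have $j_t\ge\varphi_t$, with equality on $\cS$. If $n$ is calm and $t\in[n,n+1]$, the increments of $X$ and $M$ over $[t,s]$ are at most $Ce^{a(s-t)/2}$. Integrating by parts, $\varphi_t$ is then bounded by $C$ and $C$-Lipschitz on the $1$-neighbourhood of $S$. So on $E$, for calm $n$,
\begin{equation}\label{e:calm}
j_t\le C\ \text{ on }\cS\text{ for }t\in[n,n+1],\qquad|m_n(v)-\varphi_n(v)|\le C\eps\ \text{ for }v\in S.
\end{equation}
We now distinguish two cases according to the value of
\[
c_0=\inf_{v\in S\setminus\{v_0\}}\frac{\rho-r(v)}{|v-v_0|}\ge0 .
\]

\medskip\noindent\emph{Step 3. The claim when $c_0=0$.}
Choose $v_1\in S\setminus\{v_0\}$ with $\rho-r(v_1)\le e^{-\rho\ell}|v_0-v_1|$, and let $\eps\le e^{-\rho\ell}|v_0-v_1|$. For calm $n$,
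\[
\Big|\varphi_n(v_0)-\varphi_n(v_1)-(v_0-v_1)\int_n^\infty e^{-\rho(s-n)}dX_s\Big|\le C(\rho-r(v_1)).
\]
If $n$ and $n+\ell$ are both calm, \eqref{e:calm} therefore shows that on $E$ the numbers $m_n(v_0),m_n(v_1)$ are finite and
\[
\Big|\frac{m_n(v_0)-m_n(v_1)}{v_0-v_1}-\int_n^{n+\ell}e^{-\rho(s-n)}dX_s\Big|\le Ce^{-\rho\ell}.
\]
Let $A_n$ be the event that this conclusion holds. Its failures on $E$ have upper density at most $\beta/2$. The quotient is $\cF_n$-measurable. Under $\W$ the integral is independent of $\cF_n$ and has a density bounded by $C$. Thus $\W(A_n|\cF_n)\le Ce^{-\rho\ell}$. As $Z_{n+\ell}/Z_n\le e^{-a\ell}$, \eqref{e:window} follows.

\medskip\noindent\emph{Step 4. Growth of perturbations when $c_0>0$.}
Fix any $v_1\in S\setminus\{v_0\}$. Fix also the history up to time $n$, and in this step measure time from $n$. Let $\Delta\in(0,1)$, and let $h$ be a Lipschitz function vanishing outside $(0,\Delta)$ with $\int h^+=\int h^-=1$. Consider paths $x$ and $x'=x+yh$ in $\Omega_0$, with $y>0$, which both satisfy \eqref{e:near} on $[0,\ell]$.

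Let $yw_t$ be the function integrated in \eqref{e:comp}, so that $j_t(x')=j_t(x)+yw_t$. Put $R=(M(x')-M(x))/y$. By \eqref{e:Y},
\[
w_t(v)=R_t-vh_t+I_t(v),
\]
where
\[
I_t(v)=r(v)\int_0^tw_s(v)ds=r(v)\int_0^te^{r(v)(t-s)}(R_s-vh_s)ds .
\]
By \eqref{e:comp}, $\ip{\pi_t(x)}{w_t}\ge0\ge\ip{\pi_t(x')}{w_t}$. So some convex combination $\tilde\pi_t$ of these two measures, measurable in $t$, satisfies $\ip{\tilde\pi_t}{w_t}=0$. Write $\tilde P_t=\ip{\tilde\pi_t}v$ and $\tilde r_t=\ip{\tilde\pi_t}r$. Then
\[
R_t=\tilde P_th_t-\ip{\tilde\pi_t}{I_t}.
\]
We have $\ip{\tilde\pi_t}{|v|}\le C$ and $\int|h|=2$, so Gronwall's inequality gives $\int_0^\ell|R_t|dt\le C_\ell$. Hence, for $t\le\ell$, $v\in\R$ and $v'\in S$,
\begin{equation}\label{e:Ilip}
|I_t(v)|\le C_\ell(1+|v|),\qquad|I_t(v)-I_t(v')|\le C_\ell|v-v'| .
\end{equation}
These constants do not depend on $h$ or $\Delta$, and for $t\le1$ they do not depend on $\ell$.

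Since $\int h=0$,
\[
I_\Delta(v)=r(v)\int_0^\Delta\tilde P_th_tdt+r(v)\int_0^\Delta\big(I_t(v)-\ip{\tilde\pi_t}{I_t}\big)dt .
\]
The last term is $K_1\Delta$-Lipschitz on $S$, where $K_1$ depends only on $S$ and $r$. Put $K_0=1+K_1/c_0$, and \emph{assume} that
\begin{equation}\label{e:kick}
\int_0^\Delta\tilde P_th_tdt\ge K_0\Delta .
\end{equation}
For $t\in[\Delta,\ell]$ let
\[
f_t(v)=w_t(v_0)-w_t(v)=I_t(v_0)-I_t(v),\qquad\sigma_t=\inf_{v\in S\setminus\{v_0\}}\frac{f_t(v)}{\rho-r(v)} .
\]
Then $\sigma_\Delta\ge\Delta$ by \eqref{e:kick}. Moreover,
\[
\partial_tf_t(v)=r(v)f_t(v)+(\rho-r(v))w_t(v_0),\qquad w_t(v_0)=\ip{\tilde\pi_t}{f_t}.
\]
By \eqref{e:Ilip} and $c_0>0$, the ratios defining $\sigma$ are bounded by $C_\ell$ and uniformly Lipschitz in $t$. The function $f_t-\sigma_t(\rho-r)$ is non-negative on $S$, hence at least $-C_\ell\dist(\cdot,S)$ on $\R$. So $w_t(v_0)\ge\sigma_t(\rho-\tilde r_t)-C_\ell\eps$. As long as $\sigma\ge0$, this gives
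\[
\dot\sigma_t\ge(a+\rho-\tilde r_t)\sigma_t-C_\ell\eps\quad\text{a.e.}
\]
Also $\tilde r_t\le\rho+C\eps$. If $\eps$ is small in terms of $\ell$ and $\Delta$, it follows that $\dot\sigma_t\ge(a/2+\rho-\tilde r_t)\sigma_t\ge0$ while $\sigma_t\ge\Delta/2$. This therefore holds on all of $[\Delta,\ell]$.

Let $F=m_\ell(v_0)-m_\ell(v_1)$, and suppose that both terms are finite. By \eqref{e:Ilip}, decreasing $\eps$ again if necessary,
\begin{equation}\label{e:expand}
\frac{F(x')-F(x)}y\ge\sigma_\ell(\rho-r(v_1))-C_\ell\eps\ge\frac\Delta C\exp\Big(\frac{a\ell}2+\int_0^\ell(\rho-\tilde r_t)dt\Big).
\end{equation}

\medskip\noindent\emph{Step 5. Arranging \eqref{e:kick}.}
Let $\eps<|v_0-v_1|/4$. On $E$ the set $\cS$ then contains, at each time $t$, a point at distance more than $|v_0-v_1|/4$ from $P_t$. By \eqref{e:calm}, Lemma \ref{l:disp}(ii) and \eqref{e:lambda}, every large calm $n$ is \emph{regular} on $E$. By this we mean that, a.e.\ on $[n,n+1]$, $1/C\le\lambda\le C$ and both $P$ and its drift are bounded by $C$.

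Call $n$ \emph{rough} if $P$ oscillates by at least $(K_0+3)\Delta$ on $[n,n+\Delta]$, and by at most $\Delta$ on each of its $k$ equal subintervals. Under $\W(\cdot|\cF_n)$, $\int_n^\cdot\lambda\,dX$ is a time-changed Brownian motion. For regular $n$ the speed of its clock lies in $[C^{-2},C^2]$. Brownian oscillation over a time $C^{-2}\Delta$ is of order $\sqrt\Delta$, and Brownian paths are uniformly continuous on bounded intervals. So for any $\eta>0$ we can choose first $\Delta$ and then $k$ such that
\[
\W(n\text{ is regular but not rough}\mid\cF_n)\le\eta .
\]
Apply \eqref{e:freq}, with $C'=\log2$, to $\log(1/\eta)$ times the indicator of this event. For small $\eta$, such $n$ have upper density at most $\beta/4$. Fix $\eta,\Delta,k$ accordingly. They do not depend on $\ell$ or $\eps$.

If $n$ is regular and rough, there are two of the subintervals, $I_+$ and $I_-$, and a level $z\in\Delta\mathbb Z$ with $|z|\le C$, such that
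\begin{equation}\label{e:pattern}
P\ge z+K_0\Delta\ \text{ on }I_+,\qquad P\le z\ \text{ on }I_- .
\end{equation}
There are finitely many \emph{patterns} $(I_+-n,I_--n,z)$. For each, fix $h$ as in Step 4 with $h^\pm$ supported in $I_\pm-n$. If $x$ and $x'$ both display this pattern, then \eqref{e:kick} holds, since $\tilde P_t$ lies between $P_t(x)$ and $P_t(x')$.

\medskip\noindent\emph{Step 6. The claim when $c_0>0$.}
Let $A_n$ be the event that \eqref{e:pattern} holds for some pattern, \eqref{e:near} holds on $[n,n+\ell]$, and $m_{n+\ell}(v_0),m_{n+\ell}(v_1)\le C$. With $C$ as provided by \eqref{e:calm}, on $E$ it occurs for every large $n$ that is calm and rough and for which $n+\ell$ is calm. Its failures thus have upper density at most $3\beta/4$.

It suffices to prove \eqref{e:window} for one pattern. Condition on $\cF_n$ and again measure time from $n$. Under $\W$ the path is $x^0+yh$, where $y$ is normal with variance $1/\int\dot h^2$ and is independent of $x^0$. Fix $x^0$, and let $\mathcal Y$ be the set of $y$ for which the path lies in $\Omega_0\cap A_n$ and displays the pattern. By \eqref{e:expand}, $F$ is strictly increasing on $\mathcal Y$. It takes values in $[-C,C]$.

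Split $\mathcal Y$ into countably many Borel pieces, on each of which the functions $\bar r$ have diameter at most $1$ in $L^1[0,\ell]$. On one piece the weight
\[
\omega(y)=\exp\int_0^\ell(\rho-\bar r_t)dt
\]
varies by a bounded factor, and by \eqref{e:expand} the map $F$ expands distances by at least $C^{-1}e^{a\ell/2}\sup\omega$. The images of the pieces are disjoint Borel subsets of $[-C,C]$. Summing their lengths gives
\[
\int_{\mathcal Y}\omega(y)dy\le Ce^{-a\ell/2}.
\]
Now $\omega$ is the weight $e^{\rho\ell}Z_{n+\ell}/Z_n$ of \eqref{e:window}, and the density of $y$ is bounded by $C$. This proves the claim.\qed

\section{Proof of Proposition \ref{p:ac}}\label{a:ac}
Let $E_k$ be the set of $x\in\Omega_0$ with the following properties:
\begin{itemize}
\item $\gamma(x)=\lim_tP_t(x)$ exists and $|\gamma(x)|\le k$;
\item $|x_t|+|M_t(x)|\le ke^{(a-2\kappa)t}$ for all $t$;
\item $J_\infty(\cdot\,;x)$ is non-negative and vanishes at $\gamma(x)$;
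\item the left side of \eqref{e:conc}, with $\gamma(x)$ for $\Gamma$, is at most $ke^{-\kappa t}$ for all $t$.
\end{itemize}
Then $\Q$-a.s.\ $X\in\bigcup_kE_k$ and $\Gamma=\gamma(X)$. Fix $k$. Constants may depend on $k$, but not on the time $T$ below. For $x\in E_k$ and $|v|\le k$, \eqref{e:Y} gives
\begin{equation}\label{e:smooth}
|\partial_v^2Y_\infty(v)|\le K,\qquad|\partial_vY_\infty(v)-\partial_vY_t(v)|\le Ce^{-\kappa t}.
\end{equation}

\medskip\noindent\emph{Step 1. A scalar that determines the payoff.}
Put $\zeta(x)=\partial_vY_\infty(\gamma(x);x)$. For $x,x'\in E_k$, denote the corresponding values by $\gamma,\zeta$ and $\gamma',\zeta'$. We have
\[
Y_\infty(\gamma';x)-Y_\infty(\gamma;x)\le c(\gamma')-c(\gamma)\le Y_\infty(\gamma';x')-Y_\infty(\gamma;x').
\]
By \eqref{e:smooth}, $(\zeta'-\zeta)(\gamma'-\gamma)\ge-K(\gamma'-\gamma)^2$. As in Minty's parametrisation of monotone sets, put $\eta=\zeta+(K+1)\gamma$. Then
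\begin{equation}\label{e:minty}
|\gamma'-\gamma|\le|\eta'-\eta|,\qquad|\zeta'-\zeta|\le(K+2)|\eta'-\eta| .
\end{equation}
In particular $\gamma=\psi_k(\eta)$ on $E_k$, for a deterministic Lipschitz function $\psi_k:\R\to\R$.

\medskip\noindent\emph{Step 2. A late perturbation moves $\eta$.}
Let $h_t=(t-T)^+\wedge1$. Suppose that $x$ and $x'=x+yh$, with $y>0$, lie in $E_k$ and that $|\gamma'-\gamma|\le e^{-\kappa(T+1)}$. Define $T'\in[T+1,\infty]$ by $e^{-\kappa T'}=|\gamma'-\gamma|$. Put
\[
d_t(v)=\frac{Y_t(v;x)-Y_t(v;x')}y,\qquad\chi=r(v)-r(\gamma),\qquad\omega=\int_T^{T+1}G_s(\gamma)ds .
\]
Then $d_t=0$ for $t\le T$. For $t\ge T$, integration by parts in \eqref{e:Y} gives
\begin{equation}\label{e:volterra}
e^{\chi t}d_t(v)=d_t(\gamma)+\chi\int_T^te^{\chi(t-s)}d_s(\gamma)ds-(v-\gamma)\int_T^te^{\chi(t-s)}G_s(\gamma)dh_s .
\end{equation}
The left side is $G_t(\gamma)d_t(v)/G_t(v)$. By \eqref{e:comp}, its integral is non-negative against $\pi_t(x)$ and non-positive against $\pi_t(x')$. The last two terms are together bounded in absolute value by
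\[
C|v-\gamma|e^{\chi^+t}\Big(\omega+\int_T^t|d_s(\gamma)|ds\Big).
\]
For $t\le T'$ the integral of $|v-\gamma|e^{\chi^+t}$ against either measure is at most $Ce^{-\kappa t}$. For $\pi_t(x)$ this is part of the definition of $E_k$. For $\pi_t(x')$ we also use that $|\gamma'-\gamma|\le e^{-\kappa t}$, so that $t|r(\gamma')-r(\gamma)|\le C$. Therefore
\[
|d_t(\gamma)|\le Ce^{-\kappa t}\Big(\omega+\int_T^t|d_s(\gamma)|ds\Big),\qquad T\le t\le T'.
\]
Gronwall's inequality gives $|d_t(\gamma)|\le C\omega e^{-\kappa t}$ on this interval.

Now differentiate \eqref{e:volterra} at $v=\gamma$. For finite $t\in[T+1,T']$,
\[
|\partial_vd_t(\gamma)+\omega|\le C\omega(te^{-\kappa t}+e^{-\kappa T})\le\omega/2,
\]
provided that $T\ge T_k$, a threshold depending only on $k$ and the model. Take $t=T'$, or let $t\to\infty$ if $T'=\infty$. By \eqref{e:smooth} and \eqref{e:minty},
\begin{equation}\label{e:inverse}
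\tfrac12e^{-b(T+1)}y\le\tfrac12\omega y\le|\zeta'-\zeta|+C|\gamma'-\gamma|\le C|\eta'-\eta| .
\end{equation}

\medskip\noindent\emph{Step 3. Absolute continuity.}
Let $m=\sum_k2^{-k}m_k$, where $m_k$ is the image of the standard normal law under $\psi_k$. Fix $t$, and let $A\in\mathcal B(\R)\otimes\cF_t$ be $m\otimes\W$-null. For $\W$-a.e.\ $x$ the set
\[
N_x=\{z\in\R:(\psi_k(z),x)\in A\}
\]
is Lebesgue null. It depends only on $x|_{[0,t]}$.

Take $T\ge\max(t,T_k)$ and write $x=x^0+yh$ with $y=x_{T+1}-x_T$. Under $\W$, $y$ is standard normal and independent of $x^0$, and $N_x=N_{x^0}$. Fix $x^0$. Split the set of $y$ with $x\in E_k$ into finitely many pieces, on each of which $\gamma$ varies by at most $e^{-\kappa(T+1)}$. By \eqref{e:inverse}, $y$ is a Lipschitz function of $\eta$ on each piece. So, for a.e.\ $x^0$, the set of $y$ with $x\in E_k$ and $\eta(x)\in N_{x^0}$ is null. By Fubini's theorem,
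\[
\W\big(x\in E_k:(\gamma(x),x)\in A\big)=0\qquad\text{for every }k .
\]
The law of $X$ is absolutely continuous with respect to $\W$ on $\cF_\infty$ by Proposition \ref{p:rate}. Hence $\Q(A)=0$.

Thus $\Q$ has a density $g$ with respect to $m\otimes\W$ on $\mathcal B(\R)\otimes\cF_t$. Its first marginal is $\nu=\bar g\,m$, where $\bar g(v)=\E^\W g(v,X)$. So $g/\bar g$ is a density of $\Q$ with respect to $\nu\otimes\W$.\qed

\begin{thebibliography}{99}
\bibitem{B} K. Back, Insider trading in continuous time, \emph{Rev. Financ. Stud.} 5 (1992), 387--409.
\bibitem{BB} K. Back and S. Baruch, Information in securities markets: Kyle meets Glosten and Milgrom, \emph{Econometrica} 72 (2004), 433--465.
\bibitem{BCEL} K. Back, F. Cocquemas, I. Ekren and A. Lioui, Optimal transport and risk aversion in Kyle's model of informed trading, preprint, 2020.
\bibitem{CS} R. Caldentey and E. Stacchetti, Insider trading with a random deadline, \emph{Econometrica} 78 (2010), 245--283.
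\bibitem{CC} L. Campi and U. \c{C}etin, Insider trading in an equilibrium model with default: a passage from reduced-form to structural modelling, \emph{Finance Stoch.} 11 (2007), 591--602.
\bibitem{C} U. \c{C}etin, Financial equilibrium with asymmetric information and random horizon, \emph{Finance Stoch.} 22 (2018), 97--126; arXiv:1603.08828.
\bibitem{CD} J. M. Corcuera and G. Di Nunno, Kyle--Back's model with a random horizon, \emph{Int. J. Theor. Appl. Finance} 21 (2018).
\bibitem{DM} B. De Meyer, Price dynamics on a stock market with asymmetric information, \emph{Games Econom. Behav.} 69 (2010), 42--71.
\bibitem{ENV} I. Ekren, E. A. Nikitopoulos and L. Vy, Multidimensional stochastic liquidity in Kyle's model of informed trading, arXiv:2607.10934.
\bibitem{F} K. Fan, Minimax theorems, \emph{Proc. Nat. Acad. Sci. USA} 39 (1953), 42--47.
\bibitem{J} J. Jacod, Grossissement initial, hypoth\`ese (H$'$) et th\'eor\`eme de Girsanov, in \emph{Lecture Notes in Math.} 1118, Springer, 1985, 15--35.
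\bibitem{JS} J. Jacod and A. N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed., Springer, 2003.
\bibitem{K} A. S. Kyle, Continuous auctions and insider trading, \emph{Econometrica} 53 (1985), 1315--1335.
\bibitem{LS} R. S. Liptser and A. N. Shiryaev, \emph{Statistics of Random Processes I}, 2nd ed., Springer, 2001.
\bibitem{NE} G. N. Nair and R. J. Evans, Stabilizability of stochastic linear systems with finite feedback data rates, \emph{SIAM J. Control Optim.} 43 (2004), 413--436.
\bibitem{QX} B. Qiao and W. Xia, Insider and stealth trading with dynamic legal risk, arXiv:2605.27684.
\bibitem{QZ} B. Qiao and J. Zhang, A new approach for the continuous time Kyle--Back strategic insider equilibrium problem, arXiv:2506.12281.
\end{thebibliography}
\end{document}
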